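# The Median Heuristic in Kernel Semi-Implicit Variational Inference: A Sharp Accuracy Threshold for the Gaussian Location-Scale Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel semi-implicit variational inference (KSIVI) reaches an $\varepsilon$-stationary point at polynomial cost when its kernel is fixed. In practice, the bandwidth is updated during training by the median heuristic. We determine how much of the guarantee survives. We consider the Gaussian kernel, with the population median held constant during backpropagation, and the diagonal Gaussian location-scale family, with scales in a fixed interval. For smooth, strongly log-concave targets on $\mathbb R^d$ with condition number $\kappa$, we prove that projected KSIVI reaches stationarity error $O(\kappa d^{-3/2})$ with polynomially many target queries. For $\kappa$ between a large constant and $d^{2/3}$, this accuracy is optimal: improving it by a sufficiently large constant factor takes $e^{\Omega(d)}$ queries for every randomized algorithm, although an exact stationary point always exists. In particular, no guarantee polynomial in $d$ and $1/\varepsilon$ holds under this bandwidth rule, even for a constant condition number.

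## 1 Introduction

Variational inference (VI) fits a tractable distribution to a posterior by optimization. Semi-implicit VI (Yin & Zhou, 2018) enlarges the variational family by mixing an explicit conditional layer over a latent variable. The marginal density is then unavailable, which has motivated objectives built from scores. Yu & Zhang (2023) use a minimax form of the Fisher divergence. Cheng et al. (2024) restrict its inner maximization to a reproducing kernel Hilbert space and obtain KSIVI, which minimizes the squared kernel Stein discrepancy (KSD).

One attraction of KSIVI is that it is an ordinary minimization problem. Cheng et al. bound the smoothness of the loss and the variance of its gradient estimators. They deduce that stochastic gradient descent finds an $\varepsilon$-stationary point in a number of steps polynomial in $1/\varepsilon$ and the problem parameters. The extended version of Yu et al. (2026) keeps this guarantee and adds statistical bounds.

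These theorems concern a fixed kernel. The experiments of Cheng et al. instead keep resetting the kernel width to the median distance between variational samples. Once the current width is inserted into the gradient formula, the expected update need not be the gradient of any function. Only one scalar is being adapted, and it varies slowly in high dimension, so one might expect the guarantee to extend with worse constants.

In this paper, we show that it extends down to a definite accuracy and no further. We work with the diagonal Gaussian location-scale family, which Cheng et al. single out as a basic case of their assumptions, and with smooth targets of condition number $\kappa$. The critical accuracy is
$$\varepsilon_\star=\kappa\, d^{-3/2}.$$
We first show that the loss times a particular power of the bandwidth is an approximate Lyapunov function. As a result, projected KSIVI reaches accuracy $C\varepsilon_\star$ at polynomial cost. For $\kappa_0\le\kappa\le d^{2/3}$, we then construct strongly log-concave targets on which accuracy $c\varepsilon_\star$ costs exponentially many queries. The lower bound covers every optimizer and gradient estimator, and allows exact derivatives of the target of all orders.

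## 2 Background

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Products, quotients and scalar functions of vectors act entrywise, and $\operatorname{avg}$ is the average of the entries. A dot denotes a directional derivative. The target is $p\propto e^{-V}$, and $s_q=\nabla\log q$. Unless stated otherwise, constants, including those in $O(\cdot)$, $\lesssim$ and $\operatorname{poly}(\cdot)$, depend only on the fixed numbers in Assumption 4.1.

### 2.1 Kernel Semi-Implicit Variational Inference

For the kernel $k_\beta(x,x')=\exp(-\|x-x'\|^2/(2\beta))$, the KSIVI loss is
$$\mathcal L(\phi;\beta)=\mathbb E_{x,x'\sim q_\phi}\big[k_\beta(x,x')\,\langle s_p(x)-s_{q_\phi}(x),\,s_p(x')-s_{q_\phi}(x')\rangle\big].\tag{1}$$
For a semi-implicit $q_\phi$, the marginal score in (1) can be replaced by the conditional score. Reparameterization then gives two unbiased estimators of $\nabla_\phi\mathcal L$, the vanilla and the U-statistic estimator. Each uses $O(N)$ target evaluations at batch size $N$.

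When the conditional layer ignores the latent variable, we obtain the location-scale family
$$q_\phi=\mathcal N(m,\operatorname{diag}v),\qquad \phi=(m,\sigma),\qquad v=\sigma^2 .$$
Any guarantee for general KSIVI must cover this case.

### 2.2 The Median Heuristic

Given $\lambda>0$, set
$$\beta(\sigma)=\frac1{2\lambda}\operatorname{median}_{x,x'\sim q_\phi}\|x-x'\|^2 .\tag{2}$$
For $\lambda=1/2$, the width $\sqrt\beta$ is the median distance. The convention of Liu & Wang (2016) takes $\lambda$ to be the logarithm of the number of particles. We allow any fixed $\lambda$.

## 3 KSIVI with the Median Heuristic

### 3.1 Stationary Points

With the bandwidth held constant during backpropagation, the expected update direction is
$$G(\phi)=(G_m,G_\sigma)=\nabla_\phi\mathcal L(\phi;\beta)\big|_{\beta=\beta(\sigma)}.$$
The parameter set is $\Phi=\mathbb R^d\times[\sigma_-,\sigma_+]^d$. We call $\phi\in\Phi$ **$\varepsilon$-stationary** if
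$$\langle G(\phi),\phi'-\phi\rangle\ge-\varepsilon\|\phi'-\phi\|\qquad\text{for all }\phi'\in\Phi.\tag{3}$$
This is the usual notion for projected methods. It follows from $\|G(\phi)\|\le\varepsilon$, and is equivalent to it in the interior of $\Phi$.

### 3.2 Algorithm and Query Model

Let $\hat G$ be either KSIVI estimator, computed with bandwidth $\beta(\sigma_t)$. Starting from $m=0$ and any admissible $\sigma$, projected KSIVI iterates
$$m_{t+1}=m_t-\eta_m\hat G_m,\qquad \sigma_{t+1}=\operatorname{Proj}_{[\sigma_-,\sigma_+]^d}\big(\sigma_t-\eta_\sigma\hat G_\sigma\big).\tag{4}$$

A **query** at $x$ returns $V(x)$ and all derivatives of $V$ that exist at $x$. A general algorithm may query adaptively, use randomness, and perform unlimited computation. Evaluating (2) requires no queries.

## 4 Theoretical Results

**Assumption 4.1.** The numbers $L,M,\lambda>0$, $\sigma_-=1/\sqrt L$ and $\sigma_+\ge2\sigma_-$ are fixed. The dimension $d$ exceeds a constant $d_0$ that depends only on them.

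**Assumption 4.2.** The potential satisfies $V\in C^3(\mathbb R^d)$, $\nabla V(0)=0$, $(L/\kappa)I\preceq\nabla^2V\preceq LI$ and $\|\nabla^3V\|\le M$.

The derivative bounds and the floor $1/\sqrt L$ are those of Cheng et al. (2024). Their conditions on the kernel and the parameterization hold automatically, and their moment condition holds on bounded sets of means. We add strong log-concavity and place the mode at the origin.

Our first result shows that the problem always has a solution.

**Proposition 4.3.** Under Assumptions 4.1 and 4.2, $\Phi$ contains a $0$-stationary point.

The next result measures how far $G$ is from a multiple of a gradient. It involves the smoothed gradient $\bar g=\mathbb E\nabla V(m+\tau\xi)$, where $\xi\sim\mathcal N(0,I)$ and $\tau^2=v(\beta+v)/(\beta+2v)$.

**Proposition 4.4.** Let $\Psi(\phi)=(\beta(\sigma)/d)^{1-\lambda}\mathcal L(\phi;\beta(\sigma))$. Under Assumptions 4.1 and 4.2,
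$$\nabla\Psi=(\beta/d)^{1-\lambda}\,(G_m,\;G_\sigma+E),\qquad \|E\|\lesssim d^{-1/2}\big(\|\bar g\|^2+1/d\big),$$
and $\|\bar g\|\lesssim\kappa\|G_m\|+\sqrt{\kappa/d}$.

Once the mean has equilibrated, the error $E$ is therefore $O(\varepsilon_\star)$. This leads to a convergence guarantee.

**Theorem 4.5.** Under Assumptions 4.1 and 4.2, there is a constant $C$ with the following property. For every $\kappa\ge1$, iteration (4), with suitable step sizes, batch size and stopping rule, uses $\operatorname{poly}(d,\kappa)$ queries and returns a $C\kappa d^{-3/2}$-stationary point with probability at least $0.99$.

Our main result is the matching lower bound.

**Theorem 4.6.** Under Assumption 4.1, there are constants $c,\kappa_0>0$ with the following property. Let $\kappa_0\le\kappa\le d^{2/3}$. For every randomized algorithm making at most $e^{cd}$ queries, there is a $C^\infty$ potential satisfying Assumption 4.2 on which the algorithm returns a $c\kappa d^{-3/2}$-stationary point with probability at most $e^{-cd}$.

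Taking $\kappa=\kappa_0$ excludes any $\operatorname{poly}(d,1/\varepsilon)$ guarantee. The cause is the adaptation of the bandwidth. For a fixed $\beta\asymp d$, the proof of Theorem 4.5 applies with $\Psi=\mathcal L$ and $E=0$, and gives every accuracy $\varepsilon$ at cost $\operatorname{poly}(d,\kappa,1/\varepsilon)$.

The proofs are in Appendix A. The hard target has three ingredients.

1. One block of coordinates carries correlations that a diagonal Gaussian cannot represent. Their strength depends on empirical moments of a second block. We tune this dependence so that $\Psi$ is flat, up to $O(1/d)$, along a manifold of scale vectors of dimension $\Omega(d)$.
2. A single coordinate has curvature of order $1/\kappa$. It lets us prescribe $\|\bar g\|^2$ on the manifold as a function of size $\kappa/d$. The error $E$ then becomes a leading term.
3. The update on the manifold is a gradient plus a radial field. We choose these so that a stationary point can only be found by following an exponentially long hidden chain.

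## 5 Related Works

The closest results are the fixed-kernel guarantees of Cheng et al. (2024) and Yu et al. (2026). Korba et al. (2021) study KSD minimization over particles, also with a fixed kernel. Wang et al. (2026) explicitly detach the median bandwidth in one of their KSIVI benchmarks. Garreau et al. (2017) analyze the median heuristic in two-sample testing, and Chen (2026) gives conditions for the convergence of maximum mean discrepancy descent with adaptive lengthscales. We know of no earlier upper or lower bound for KSIVI under the median rule.

With the evidence lower bound as objective, the location-scale problem is convex for log-concave targets, and stochastic gradient methods solve it at polynomial cost (Domke et al., 2023). Park et al. (2026) prove a $\kappa^{1-o(1)}$ query lower bound for full-covariance Gaussian VI with that objective.

Updates that freeze part of a parameter-dependent objective also occur in performative prediction (Perdomo et al., 2020). There, Li & Wai (2024) prove convergence to stationarity up to a bias governed by the sensitivity of the frozen part. Theorem 4.5 has the same form, and its descent step follows the standard analysis of projected gradients (Ghadimi et al., 2016). A direct sensitivity bound would give an error of order $\mathcal L\,d^{-1/2}$ here. The factor $\beta^{1-\lambda}$ cancels the leading part of that error.

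Exponential query lower bounds are known for Brouwer fixed points (Hirsch et al., 1989), performative stability (Anagnostides et al., 2026) and min-max optimization (Bernasconi et al., 2026). Those constructions are free to design the map or the objective. In our problem the kernel, the family and the feedback rule are prescribed, and only a strongly convex potential can be chosen. We borrow the idea of a hidden path from Hirsch et al., that of routing it through well-separated codewords from Rubinstein (2016), and the argument that reveals random directions one after another from Carmon et al. (2020).

## 6 Conclusion

For the Gaussian location-scale family with bounded scales and $\kappa_0\le\kappa\le d^{2/3}$, the cost of stationarity under the detached median rule jumps from polynomial to exponential at accuracy $\Theta(\kappa d^{-3/2})$. Projected KSIVI already reaches this threshold. Obtaining arbitrary accuracy at polynomial cost requires changing the problem, for example by fixing the bandwidth.

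## 7 Limitation

We use the population median and do not analyze the additional bias of a median computed from the training batch. The lower bound does not apply when one differentiates through the median, since the update is then a true gradient. Theorem 4.6 rules out a general polynomial guarantee for KSIVI under rule (2), but does not assert hardness for each network architecture. Theorem 4.5 is proved only for the location-scale family, and its polynomial is not optimized. We do not determine the threshold for $\kappa<\kappa_0$ or $\kappa\gg d^{2/3}$.

## A Proofs

### A.1 The Bandwidth and the Loss

**Lemma A.1.** The function $\beta(\sigma)$ is smooth. On $\Phi$ it satisfies $\beta=\lambda^{-1}\sum_iv_i+O(1)$, $\|\nabla\log\beta\|\lesssim d^{-1/2}$ and $\|\nabla^2\beta\|\le\operatorname{poly}(d)$.

*Proof.* The number $\lambda\beta$ is the median of $\sum_iv_i\xi_i^2$, whose standard deviation is of order $\sqrt d$. The Berry–Esseen theorem places this median within $O(1)$ of the mean.

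For $a\in\mathbb R^d$, let $F(a)$ be the standard Gaussian measure of $\mathcal C_a=\{\xi:\sum_ie^{2a_i}\xi_i^2\le1\}$. Then $F(a)=1/2$ at $a=\log\sigma-\frac12\log(\lambda\beta)\mathbf 1$. Differentiating the density of $e^a\xi$ gives $\partial_iF=\mathbb E[1_{\mathcal C_a}(\xi_i^2-1)]$, so $\|\nabla F\|\le\sqrt2$ by Bessel's inequality. Differentiating it twice gives $\partial_{ij}F=O(1)$.

At this $a$, the convex set $\mathcal C_a$ contains a centered ball of radius $R\gtrsim\sqrt d$. Hence $e^t\mathcal C_a$ contains the $tR$-neighborhood of $\mathcal C_a$, and the Gaussian isoperimetric inequality gives $-\langle\mathbf 1,\nabla F\rangle\gtrsim\sqrt d$. The implicit function theorem yields $\nabla_{\log\sigma}\log\beta=2\nabla F/\langle\mathbf 1,\nabla F\rangle$, and both derivative bounds follow. ∎

For $\beta\asymp d$, put $Z=\prod_i(1+2v_i/\beta)^{-1/2}\asymp1$ and $\bar H=\mathbb E\nabla^2V(m+\tau\xi)$.

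**Lemma A.2.** For fixed $\beta\asymp d$ and $\phi\in\Phi$,
$$\mathcal L=Z\Big[\|\bar g\|^2+\sum_i\frac{\|v_i\bar He_i-e_i\|^2}{\beta+2v_i}+\mathcal R\Big],\qquad 0\le\mathcal R\lesssim \frac1d,\quad\|\nabla_\phi\mathcal R\|\lesssim d^{-3/2}.\tag{5}$$
Moreover, there is a vector $g^\circ$, continuous in $(\phi,\beta)$, such that
$$\nabla_m\mathcal L=2Z\bar H(\bar g-g^\circ),\qquad\|g^\circ\|\lesssim\sqrt{\kappa/d},\qquad\|\bar Hg^\circ\|\lesssim d^{-1/2}.\tag{6}$$

*Proof.* Under the probability density $k_\beta(x,x')q_\phi(x)q_\phi(x')/Z$, we have $x=m+\tau\xi$ and $x'=m+\tau\xi'$. The pairs $(\xi_i,\xi'_i)$ are independent standard Gaussian pairs with correlations $\rho_i=v_i/(\beta+v_i)\lesssim1/d$.

Expand $r(\xi)=\nabla V(m+\tau\xi)-\tau\xi/v$ in orthonormal Hermite polynomials, with coefficients $r_{\mathbf k}\in\mathbb R^d$. Mehler's formula gives
$$\mathcal L=Z\sum_{\mathbf k}\rho^{\mathbf k}\|r_{\mathbf k}\|^2,\qquad\rho^{\mathbf k}=\prod_i\rho_i^{k_i}.\tag{7}$$
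The bound $\|\nabla^2V\|\le L$ implies, for each $i$ and each direction $\dot\phi$,
$$\sum_{\mathbf k}k_i\|r_{\mathbf k}\|^2=\mathbb E\|\partial_{\xi_i}r\|^2\lesssim1,\qquad\|\dot r\|_{L^2}\lesssim\|\dot\phi\|.\tag{8}$$
In particular, $\sum_{\mathbf k}|\mathbf k|\|r_{\mathbf k}\|^2\lesssim d$.

We have $r_0=\bar g$ and $r_{e_i}=\tau_i(\bar He_i-e_i/v_i)$, which give the first two terms of (5). The terms with $|\mathbf k|\ge2$ form $\mathcal R$. By (8), $\mathcal R\lesssim1/d$ and
$$|\dot{\mathcal R}|\lesssim d^{-2}\big(\|\dot\sigma\|_1+\sqrt d\,\|\dot\phi\|\big)\lesssim d^{-3/2}\|\dot\phi\|.$$

In a direction $\dot m=e$, we have $\dot r=\nabla^2V\,e$ and $\|\dot r\|_{L^2}^2\le L\langle e,\bar He\rangle$. The term $\mathbf k=0$ of (7) has derivative $2Z\langle\bar He,\bar g\rangle$. The other terms define $g^\circ$, and Cauchy–Schwarz gives
$$|\langle\bar Hg^\circ,e\rangle|\lesssim d^{-1/2}\langle e,\bar He\rangle^{1/2}.$$
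Taking $e=\bar H^{-1}g^\circ$ and $e=\bar Hg^\circ$ proves (6). ∎

### A.2 Proofs of Propositions 4.3 and 4.4

*Proof of Proposition 4.3.* Set $\beta=\beta(\sigma)$. For each $\sigma$, the vector $\bar g$ is the gradient in $m$ of an $(L/\kappa)$-strongly convex function. Thus $(m,\sigma)\mapsto(\bar g,\sigma)$ is a homeomorphism of $\Phi$. By (6), the continuous map
$$(\bar g,\sigma)\mapsto\big(g^\circ,\operatorname{Proj}(\sigma-G_\sigma)\big)$$
sends the product of a closed ball and the box into itself. Brouwer's theorem gives a fixed point, which satisfies (3) with $\varepsilon=0$. ∎

*Proof of Proposition 4.4.* The bound on $\bar g$ follows from (6). The chain rule gives
$$E=\big[(1-\lambda)\mathcal L+\beta\partial_\beta\mathcal L\big]\nabla\log\beta .$$
Write $\mathcal L=Z(\|\bar g\|^2+\mathcal L_+)$, where $\mathcal L_+\lesssim1$ by (8). Lemma A.1 and direct differentiation give
$$\beta\partial_\beta\log Z=\lambda+O(1/d),\qquad\beta\partial_\beta\log\rho_i=-1+O(1/d),\qquad\beta\partial_\beta\tau_i=O(1/d).$$
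The last estimate implies $\|\beta\partial_\beta r\|_{L^2}\lesssim d^{-1/2}$.

Now apply $\beta\partial_\beta$ to (7) and use (8). The factor $Z$ contributes $(\lambda+O(1/d))\mathcal L$. The weights contribute $-Z\mathcal L_++O(1/d)$. The coefficients contribute $O(\|\bar g\|d^{-1/2}+1/d)$. Therefore
$$\beta\partial_\beta\mathcal L=(\lambda-1)\mathcal L+O(\|\bar g\|^2+1/d),$$
and Lemma A.1 completes the proof. ∎

### A.3 Proof of Theorem 4.5

At $m=0$ we have $\|\bar g\|\lesssim\sqrt d$, so $\Psi(\phi_0)\lesssim d$. On the sublevel set $\{\Psi\le\Psi(\phi_0)\}$, (5) gives $\|\bar g\|^2\lesssim d$. Strong convexity then gives $\|m\|\lesssim\kappa\sqrt d$.

By Proposition 4.4, either $\|\bar g\|^2\lesssim\kappa/d$ or $\|\bar g\|^2\lesssim\kappa^2\|G_m\|^2$. On the sublevel set it follows that
$$\|E\|^2\lesssim\varepsilon_\star^2+\kappa^2\|G_m\|^2.\tag{9}$$

Consider the points of $\Phi$ within distance one of the sublevel set. Differentiate the reparameterized form of (1) under the expectation and use Lemma A.1. This bounds $\|G\|$, $\|\nabla G\|$, $\|\nabla^2\Psi\|$ and the second moment of the gradient from one sample pair by some $\mathsf P=\operatorname{poly}(d,\kappa)$. Both estimators therefore have variance $O(\mathsf P/N)$.

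Take $\eta_m=c'/\mathsf P$ for a small constant $c'$, and $\eta_\sigma=\eta_m/(d\kappa^2)$. Put $D=(\sigma_t-\sigma_{t+1})/\eta_\sigma$. The projection satisfies $\langle\hat G_\sigma,D\rangle\ge\|D\|^2$. Suppose that $\phi_t$ is in the sublevel set and $\|\hat G-G\|\le d^{-2}$. Proposition 4.4 and Young's inequality give
$$\Psi(\phi_{t+1})-\Psi(\phi_t)\le-c_1\big(\eta_m\|\hat G_m\|^2+\eta_\sigma\|D\|^2\big)+C_1\big(\eta_\sigma\|E\|^2+\eta_md^{-4}\big).$$
We have $\eta_\sigma\kappa^2=\eta_m/d$ and $\eta_md^{-4}=\eta_\sigma\varepsilon_\star^2$. Hence (9) gives, for large $d$,
$$\Psi(\phi_{t+1})-\Psi(\phi_t)\le-\tfrac12c_1\eta_\sigma\big(\|\hat G_m\|^2+\|D\|^2\big)+C_2\eta_\sigma\varepsilon_\star^2 .$$

Return $\phi_{t+1}$ as soon as $\|\hat G_m\|^2+\|D\|^2\le2(C_2+1)\varepsilon_\star^2/c_1$. Every earlier step decreases $\Psi\ge0$ by at least $\eta_\sigma\varepsilon_\star^2$. So the iterates stay in the sublevel set until the rule stops, which happens within $\operatorname{poly}(d,\kappa)$ steps. We cap the run at this length. By Chebyshev's inequality and a union bound, a polynomial batch size ensures $\|\hat G-G\|\le d^{-2}$ throughout with probability $0.99$.

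Finally, $D-\hat G_\sigma$ lies in the normal cone of the box at $\sigma_{t+1}$. Thus $\phi_{t+1}$ satisfies (3) with
$$\varepsilon\le\|\hat G_m\|+\|D\|+d^{-2}+\mathsf P\|\phi_{t+1}-\phi_t\|\lesssim\varepsilon_\star.\qquad∎$$

### A.4 A Hidden Chain

For the vectors of this subsection, we use the normalized inner product $\langle a,u\rangle=\operatorname{avg}(au)$ on $\mathbb R^n$, its norm $|\cdot|$, and the corresponding gradient.

A **chain** is a sequence of unit vectors $a_1,\dots,a_K$ such that $\|a_j\|_\infty\le2$, any three consecutive vectors are orthonormal, and $|\langle a_i,a_j\rangle|\le1/10$ for $i\ne j$. Write $c_j(u)=\langle a_j,u\rangle$.

**Lemma A.3.** There are universal constants $c_0,R>0$ such that every chain admits smooth functions $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to[-1,1]$ with the following properties.

(a) Each of $f,h$ is a sum of terms indexed by $0\le j<K$. Term $j$ is a smooth function of $(|u|^2,c_j,c_{j+1},c_{j+2})$, with nonexistent indices omitted. This function is defined for all real arguments, has bounded derivatives, and is selected from a universal finite list according to $j$ and $K$. For $j\ge1$, it vanishes when $\max(c_j,c_{j+1})\le1$.

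(b) If $c_K(u)\le1$, there is $u'\in[-R,R]^n$ with
$$\langle\nabla f(u)+h(u)u,\;u'-u\rangle\le-c_0.$$

*Proof.* **Links.** Fix a smooth convex function $\psi$ that vanishes on $(-\infty,-1]$ and is the identity on $[1,\infty)$. Fix a smooth nondecreasing function $\varsigma(t)$ equal to $-3$ for $t\le2$, to $0$ on $[3,5]$, and to $t+1$ for $t\ge6$. For $1\le j<K$, define
$$f_j=-c_j-\psi\big(c_{j+1}-c_j+\varsigma(|u|)\big),\qquad\bar a_j=(1-\psi')a_j+\psi'a_{j+1},$$
where $\psi'$ is evaluated at the same argument. Let $f_0=-c_1$ and $\bar a_0=a_1$. Then $\nabla f_j$ equals $-\bar a_j$ plus a multiple of $u$, and $\frac12\le|\bar a_j|^2\le1$.

Let $\mathcal Z_j$ be the set of $u$ that are positive multiples of $\bar a_j(u)$. For $j\ge1$, it lies in the quadrant spanned by $a_j,a_{j+1}$, where $|c_{j+1}-c_j|\le|u|$. It therefore coincides with the ray through $a_j$ for $|u|\le2$, and with the ray through $a_{j+1}$ for $|u|\ge6$.

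Near $ta_j$ with $0<t\le5$, we have $\bar a_j=a_j$. Near $ta_{j+1}$ with $t\ge3$, we have $\bar a_j=a_{j+1}$. So the two pieces removed in
$$\Gamma_j=\mathcal Z_j\setminus\big((0,4)a_j\cup(4,\infty)a_{j+1}\big)$$
are relatively open in $\mathcal Z_j$. Thus $\Gamma_j$ is a compact subset of $\{2\le|u|\le6\}$ that contains $[4,5]a_j$ and $[3,4]a_{j+1}$. Put $\Gamma_0=[0,4]a_1$.

The sets $\Gamma_j$ and $\Gamma_{j+1}$ meet only at $4a_{j+1}$, and near that point $f_j=f_{j+1}=-c_{j+1}$. Nonconsecutive sets are more than distance one apart, because the angles between their quadrants have cosine at most $1/5$. By compactness, there is $\varrho<1/20$ such that:

- $f_j=f_{j+1}$ on the intersection of the $5\varrho$-neighborhoods of $\Gamma_j$ and $\Gamma_{j+1}$;
- $\langle u,\bar a_j(u)\rangle>0$ within distance $2\varrho$ of $\Gamma_j$, for $j\ge1$;
- the points of $\mathcal Z_j$ within distance $3\varrho$ of $\Gamma_j$ lie in $\Gamma_j\cup[3,4]a_j\cup[4,5]a_{j+1}$, with the middle set omitted for $j=0$.

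Each condition involves only $|u|$ and at most three orthonormal coordinates, so $\varrho$ is universal.

**Gluing.** Choose cutoffs with values in $[0,1]$ as follows. The cutoff $\chi_j$ equals $1$ within distance $\varrho$ of $\Gamma_j$ and $0$ beyond $2\varrho$. The cutoff $\vartheta_j$ equals $1$ within $3\varrho$ and $0$ beyond $4\varrho$. For $\vartheta_0$, use $\Gamma_0\cup\{|u|\le1\}$ in place of $\Gamma_0$.

These distances are functions of $(|u|^2,c_j,c_{j+1})$, so the cutoffs can be taken smooth and compactly supported in those variables. For $j\ge1$ we have $\max(c_j,c_{j+1})\ge\sqrt2$ on $\Gamma_j$, so their supports can be kept inside $\{\max(c_j,c_{j+1})>1\}$. Set $\chi_K=\vartheta_K=0$ and
$$\tilde f=\sum_{j<K}\vartheta_j(1-\vartheta_{j+1})f_j,\qquad\chi=\sum_{j<K}\chi_j(1-\chi_{j+1}),\qquad h=h_0(|u|)(1-2\chi).$$
Here $h_0$ increases smoothly from $0$ on $[0,\frac12]$ to $1$ on $[1,\infty)$.

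At any point, only cutoffs with two consecutive indices can be nonzero. Hence $0\le\chi\le1$, $\chi=1$ wherever some $\chi_j=1$, and $\tilde f=f_j$ wherever $\vartheta_j=1$.

We can also write $\nabla\tilde f=P+\mu u$ with $\|P\|_\infty,|\mu|\le C_0$ for a universal $C_0$. Within $2\varrho$ of $\Gamma_j$ we take $P=-\bar a_j$, with $\mu=0$ if $j=0$. On the unit ball we take $P=-a_1$ and $\mu=0$. Let $A=2C_0+1$ and $f=\tilde f/A$. Property (a) holds. For (b), consider
$$X=A(\nabla f+hu)=P+\tilde hu,\qquad\tilde h=\mu+Ah.$$

**The norm $|X|$ is bounded below when $c_K\le1$.** There are three cases.

1. Suppose $|u|\ge1$ and $\chi\in\{0,1\}$. Then $|h|=1$, so $|X|\ge(A-C_0)-C_0=1$.

2. Suppose $|u|\ge1$ and $0<\chi<1$. Then $u$ is within $2\varrho$ of some $\Gamma_j$ and at least $\varrho$ from every $\Gamma_i$. The third condition on $\varrho$ shows that $u$ is at least $\varrho$ from $\mathcal Z_j$. For $j=K-1$, this step uses $c_K\le1$. Since $\langle u,\bar a_j\rangle>0$, the vectors $u$ and $\bar a_j$ are not parallel. The component of $X$ orthogonal to $u$ is that of $-\bar a_j$. Its norm is a continuous positive function of $(|u|^2,c_j,c_{j+1})$ on a universal compact set, so it is bounded below.

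3. Suppose $|u|\le1$, so that $X=-a_1+Ahu$. If $|u|\le\frac12$, then $X=-a_1$. If $u$ is at least $\varrho$ from the line $\mathbb Ra_1$, the component of $X$ orthogonal to $u$ has norm at least $\varrho$. Otherwise, $\chi=1$ when $c_1>0$ and $\chi=0$ when $c_1<0$. Then $hc_1\le0$ and $\langle X,a_1\rangle\le-1$.

**Choice of $u'$.** If $\tilde h\ge1/50$, take $u'=-P/\tilde h$. Then $\langle X,u'-u\rangle=-|X|^2/\tilde h$, and $\tilde h\le A+C_0$.

If $\tilde h<1/50$, then $h<1$, so $|u|<1$ or $\chi>0$. Thus $|u|\le7$ and $P=-\bar a_j$ for some $j$. Whenever $\tilde h<0$, we have $\langle u,\bar a_j\rangle>0$. For $j\ge1$, this is the second condition on $\varrho$. For $j=0$, it holds because $u$ is then within $2\varrho$ of $\Gamma_0$ and $|u|>\frac12$. Consequently
$$\langle X,\bar a_j\rangle\le-\tfrac12+\tfrac7{50}.$$
Since $\langle X,u\rangle$ is bounded, we can take $u'$ to be a large universal multiple of $\bar a_j$. ∎

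### A.5 Construction of the Hard Targets

Rescaling $x$ preserves the median rule and changes $G$ by a constant factor. Writing $v_\pm=\sigma_\pm^2$, we may therefore assume
$$v_+=1+\min(1/2,1/\lambda),\qquad v_-\le3/8,\qquad L\ge8/3.$$

We choose small positive constants in the order $b_0,\nu,\iota,\eta$, then $c$ and $1/\kappa_0$, and finally $1/d_0$. From now on, implicit constants may depend on $b_0,\nu,\iota,\eta$, but never on $c,\kappa,d$ or the chain. In the expressions $O(b_0)$, $O(b_0^2)$, $O(\nu)$, $O(\iota)$ and $O(\eta)$, the constant depends only on choices made before the displayed one. Put
$$\alpha=2L/\kappa\le1,\qquad\ell=\sqrt{d/\alpha},\qquad\delta=1/(\alpha d),\qquad\theta=\eta^2\delta.$$

Split $x=(x_0,y,w)$, where $x_0\in\mathbb R$, $y\in\mathbb R^n$ with $n=\nu d+O(1)$, and $w$ has even dimension. Split $m$ and $v$ in the same way. Let $J$ swap the coordinates of $w$ in pairs, and set
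$$Q(w)=\tfrac12w^\top Jw,\qquad H_0=\operatorname{diag}(\alpha,1,\dots,1).$$
For a variance vector $v$, write
$$t=(t_1,t_2)=(\operatorname{avg}v_y,\operatorname{avg}v_y^2),\qquad s=\operatorname{avg}v_w,\qquad\omega=\operatorname{avg}(v_w-s)^2,\qquad\bar v=\nu t_1+(1-\nu)s.$$

**Step 1: a flat manifold.** Define
$$\mathcal E(t,s,b)=\lambda\bar v^{-\lambda}\Big[\nu(t_2-2t_1+1)+(1-\nu)\big((s-1)^2+b^2s^2\big)\Big].$$
Here $t$ ranges over a disc of large absolute radius, and $s\in[v_-,v_+]$. At $\nu=b=0$,
$$\partial_s\mathcal E=\lambda s^{-\lambda-1}(s-1)\big(2s-\lambda(s-1)\big).$$
Its only zero on $[v_-,v_+]$ is the simple zero $s=1$. Hence, at $\nu=0$ and $b=b_0$, there is a unique critical point $s=1+O(b_0^2)$. It is a nondegenerate minimum, with value $E_0=O(b_0^2)$, and $\partial_b\mathcal E>0$ there.

For small $\nu$, the implicit function theorem gives smooth functions $s_*(t)$ and $b_*(t)$ solving
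$$\mathcal E(t,s_*,b_*)=E_0,\qquad\partial_s\mathcal E(t,s_*,b_*)=0.\tag{10}$$
They differ by $O(\nu)$ in $C^3$ from their constant values at $\nu=0$. Stability of the simple zero also gives
$$(s-s_*)\,\partial_s\mathcal E(t,s,b_*)\gtrsim(s-s_*)^2\qquad\text{on }[v_-,v_+].\tag{11}$$

Let $\bar v_*=\nu t_1+(1-\nu)s_*$ and $\Lambda=\partial_b\mathcal E(t,s_*,b_*)>0$. The second equation of (10) reads $2((1+b_*^2)s_*-1)=E_0\bar v_*^{\lambda-1}$. Substituting it into the first gives
$$\bar v_*-1+\big(\tfrac1\lambda-\tfrac12\big)E_0\bar v_*^\lambda=\nu\big(t_2-t_1-\tfrac12t_1E_0\bar v_*^{\lambda-1}\big).$$

Set $r_0=1/(8R)$ and $u=(v_y-\frac12)/r_0$, so that $r_0^2|u|^2=t_2-t_1+\frac14$. Differentiating the last identity along a direction with $\|\dot v_y\|_\infty\le2$ gives
$$\dot{\bar v}_*=2\nu r_0^2\big[\langle u,\dot u\rangle+O(b_0^2)\big].\tag{12}$$
We also have $\bar v_*=1+O(b_0^2)$. Whenever a function of $t$ is needed on all of $\mathbb R^2$, we multiply it by a fixed cutoff that is supported in the disc and equals $1$ on the concentric disc of half the radius.

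**Step 2: realizing the manifold.** Let
$$S(y)=\Big(\operatorname{avg}(y^2-1),\ \tfrac13\operatorname{avg}(y^4-6y^2+3)\Big).$$
Then $\mathbb ES(y)=t$ when $y\sim\mathcal N(0,\operatorname{diag}(v_y+1))$. Consider $W_0=B_0(y)Q(w)$ with $B_0=b_*\circ S$. Its Hessian is unbounded, so we keep it only on a typical set.

For a large absolute constant $K_0$, define
$$\mathcal K=\big\{\|y\|_\infty\le\log d,\ \operatorname{avg}y^6\le K_0,\ \|w\|^2\le K_0d\big\},\qquad\mathcal T=\mathcal K\cap\{|Q|\le d^{3/4}\}.$$
We take the disc in Step 1 large enough that its inner half contains $S(\mathcal K)$. On the convex set $\mathcal K$, we have $\|\nabla S\|\le C/\sqrt n$ and $\|\nabla^2S\|\le C\log^2d/n$, with $C$ absolute. Since $\nabla b_*=O(\nu)$, a small $\nu$ ensures that on $\mathcal K$,
$$|B_0|\le2b_0,\qquad\|\nabla B_0\|\le b_0/\sqrt d,\qquad\|\nabla^2B_0\|\lesssim\log^2d/d.$$

For $x,x'\in\mathcal T$, write $\Delta F=F(x')-F(x)$ and $\operatorname{Rem}F=\Delta F-\nabla F(x)^\top(x'-x)$. Then
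$$\operatorname{Rem}W_0=Q(x)\operatorname{Rem}B_0+\Delta Q\,\Delta B_0+B_0(x)\operatorname{Rem}Q,$$
$$\Delta\nabla W_0=Q(x)\,\Delta\nabla B_0+\Delta Q\,\nabla B_0(x')+\Delta B_0\,\nabla Q(x')+B_0(x)\,\Delta\nabla Q.$$
We have $|Q(x)|\le d^{3/4}$, and $\|\nabla Q\|\le\sqrt{K_0d}$ on $\mathcal K$. So these two expressions are bounded by $A_0\|x-x'\|^2$ and $A_0\|x-x'\|$ respectively, with $A_0=O(b_0)$.

We now use the extension theorem of Wells (1973) and Le Gruyer (2009). It states that values $F$ and vectors $D$ on a subset of Euclidean space extend to a $C^1$ function and its $A_1$-Lipschitz gradient, provided that all pairs of points satisfy
$$\Delta F\le\tfrac12\big(D(x)+D(x')\big)^\top(x'-x)+\tfrac{A_1}4\|x-x'\|^2-\tfrac1{4A_1}\|\Delta D\|^2 .$$
Averaging the remainder bounds at $x$ and $x'$ verifies this condition with $A_1=5A_0$.

Let $W$ be the resulting extension of $W_0|_{\mathcal T}$. Since $W_0$ is even and $\mathcal T$ is symmetric, we may symmetrize $W$ to make it even. Let $W_1$ be its convolution with $\mathcal N(0,I)$. Then $W_1$ is smooth and even, and $\|\nabla^2W_1\|=O(b_0)$. Placing one derivative on the Gaussian density gives $\|\nabla^3W_1\|=O(b_0)$. The function $W_1$ does not depend on the chain.

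**Step 3: inserting the chain.** Take a chain of length $K\le2e^{cd}+2$, with $f,h$ as in Lemma A.3. Define
$$\zeta=\sqrt{2-h},\qquad\Omega=2\nu r_0^2(f+|u|^2),\qquad\gamma=-\frac{2\bar v_*^{1-\lambda}\zeta}\Lambda,\qquad\pi=\frac{\bar v_*^{1-\lambda}\zeta^2+\Omega}\Lambda .$$
For every real $z$, these satisfy
$$\bar v_*^{1-\lambda}z^2+\Lambda(z\gamma+\pi)=\bar v_*^{1-\lambda}(z-\zeta)^2+\Omega.\tag{13}$$
By Lemma A.3(a), $\gamma$ and $\pi$ are functions of the statistics $T=(t_1,t_2,c_1,\dots,c_K)$. We define them for arbitrary real arguments by extending $\sqrt{2-h}$ from $[-1,1]$ to a function in $C_c^\infty(\mathbb R)$ and using the cutoff in $t$.

Truncate $y^2$ and $y^4/3$ to obtain even functions $\varphi_1,\varphi_2\in C_c^\infty(\mathbb R)$ such that $v\mapsto\mathbb E\varphi_k(\sqrt v\xi)$ is within $\iota$ of $v^k$ in $C^1[v_-,v_+]$. Put
$$\hat u(y)=\frac{\varphi_1(y)-1/2}{r_0},\qquad\hat T(y)=\big(\operatorname{avg}\varphi_1(y),\ \operatorname{avg}\varphi_2(y),\ c_1(\hat u),\dots,c_K(\hat u)\big).$$

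Let $K_1\ge2$ be a constant bounding $\|\hat u\|_\infty$ for all $y$ and $\|u\|_\infty$ on $\Phi$. Call the chain **good** if $|\langle a_i,a_j\rangle|\le1/(8K_1^2)$ for $i\ne j$. For a good chain,
$$\#\{j:c_j(u)\ge1/2\}\le8|u|^2\qquad\text{whenever }|u|\le K_1.\tag{14}$$
Indeed, summing over $k$ such indices gives $k/2\le|u|\,(k+k^2/(8K_1^2))^{1/2}$. By Lemma A.3(a), it follows that $\gamma$ and $\pi$ involve only $O(1+|u|^2)$ statistics as long as every $c_j$ stays within $1/2$ of $c_j(u)$.

Choose $\psi_0\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,K_0]$. The hard potential is
$$V(x)=\tfrac12x^\top H_0x+W_1(y,w)+B_1(x_0,y)\,Q(w)\,\psi_0(\|w\|^2/d),\tag{15}$$
where
$$B_1(x_0,y)=\eta\sin(x_0/\ell)\,\gamma(\hat T(y))+\theta\,\pi(\hat T(y)).$$

**Lemma A.4.** For a good chain, $V$ is smooth, even in $(y,w)$, and satisfies Assumption 4.2. Moreover, $\frac12H_0\preceq\nabla^2V\preceq\frac32H_0$.

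*Proof.* Use $\sqrt\alpha\,x_0$ as the first coordinate. Then $H_0$ becomes $I$, and the sine has frequency $d^{-1/2}$.

Each entry of $\hat T$ is $O(1)$, has gradient $O(d^{-1/2})$, and has second and third derivatives $O(1/d)$. By (14), $B_1$ satisfies the same bounds multiplied by $O(\eta)$. The $k$th derivative of $Q\psi_0$ is $O(d^{1-k/2})$ for $0\le k\le3$. So the last term of (15) has second and third derivatives $O(\eta)$.

For small $b_0$ and $\eta$, this proves the Hessian bounds and $\|\nabla^3V\|\le M$. Returning to $x_0$ can only decrease the third derivative. Finally, $\nabla V(0)=0$, because $W_1$ is even and $Q$ is quadratic. ∎

### A.6 Stationary Points of the Hard Targets

**Lemma A.5.** Let $\kappa_0\le\kappa\le d^{2/3}$. For a good chain, every $c\varepsilon_\star$-stationary point for (15) satisfies $c_K(u)>1$.

*Proof.* Fix such a point and freeze $\beta$ at its value there. Put
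$$\mathsf e=c\varepsilon_\star\sqrt d+1/d+\delta^2.$$
Then $\mathsf e/\theta\lesssim c+1/\kappa_0+d^{-1/3}$, which our last choices of constants make arbitrarily small.

**Step 1: locating the mean.** Since $\kappa\le d^{2/3}$, we have $\kappa\varepsilon_\star\le\sqrt{\kappa/d}$. Thus (6) gives
$$\|\bar g\|\lesssim\sqrt\delta,\qquad\|\bar H\bar g\|\lesssim d^{-1/2}.$$
By Lemma A.4, the $(y,w)$ block of $\bar H$ is at least $\frac12I$, and its coupling to $x_0$ has norm $O(\sqrt\alpha)$. As $\sqrt{\alpha\delta}=d^{-1/2}$, we obtain $\|\bar g_{y,w}\|\lesssim d^{-1/2}$. Evenness and strong convexity in $(y,w)$ now give
$$\|m_{y,w}\|\lesssim d^{-1/2}.\tag{16}$$

We will use the following fact. For $F$ of polynomial growth, the derivatives of orders one to three of $\mathbb EF(m+\tau\xi)$ in $(m,\tau)$ have operator norm $O(\operatorname{Var}(F)^{1/2})$. To see this, differentiate the Gaussian density. The derivatives of its logarithm along unit directions are quadratic polynomials in $\xi$ with bounded mean and variance, and hence bounded moments. Cauchy–Schwarz gives the claim.

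Hoeffding's and Bernstein's inequalities show that $\mathcal N(m_{y,w},\operatorname{diag}(\tau_{y,w}^2+1))$ gives superpolynomially small mass to the complement of $\mathcal T$. The event $\psi_0\ne1$ is likewise negligible under variance $\tau^2$. Since $w$ is independent of $(x_0,y)$ and $J$ has zero diagonal,
$$\mathbb EV(m+\tau\xi)=\tfrac12m^\top H_0m+\bar B\,Q(m_w)+(\text{a function of }\tau)+O(d^{-10}).\tag{17}$$
By the fact above, the error bound also holds for three derivatives. Here
$$\bar B=\mathbb EB_0\big(m_y+\sqrt{\tau_y^2+1}\,\xi_y\big)+\mathbb EB_1\big(m_0+\tau_0\xi_0,\;m_y+\tau_y\xi_y\big).$$

By the Gaussian Poincaré inequality, $B_0$ and $B_1$ have variance $O(1/d)$. So the first three derivatives of $\bar B$ have operator norm $O(d^{-1/2})$.

Define $z$ by $m_0=\eta\delta\ell z$, so that $\alpha m_0=\sqrt\theta\,z$. Then (17) and $\|\bar g\|\lesssim\sqrt\delta$ give $z=O(1)$.

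**Step 2: reducing the loss.** Call a direction **tame** if $\dot m_{y,w}=0$ and $|\dot z|+\|\dot v\|_\infty=O(1)$. Its Euclidean length in $\phi$ is $O(\sqrt d)$, because $\delta\ell\asymp\kappa^{3/2}d^{-1/2}\le\sqrt d$. Write $F\simeq F'$ if $F-F'$ and its tame derivatives are $O(\mathsf e)$.

Differentiate (17) and use (16). This gives $\|\bar g\|^2\simeq\theta z^2$. It also shows that, up to a negligible error,
$$\bar H-H_0-\bar BJ=\nabla_m\bar B\otimes Jm_w+Jm_w\otimes\nabla_m\bar B+Q(m_w)\nabla_m^2\bar B .$$
The right side and its tame derivatives have Frobenius norm $O(d^{-1/2})$. Its effect on the sum in (5) is therefore $O(1/d)$. Also $\mathcal R\simeq0$ and $Z\simeq e^{-\sum_iv_i/\beta}$. Hence
$$\mathcal L\simeq e^{-\sum_iv_i/\beta}\Big[\theta z^2+\frac1\beta\big(\|v_{y,w}-\mathbf 1\|^2+\bar B^2\|v_w\|^2\big)\Big].\tag{18}$$

Next we evaluate $\bar B$. Under reparameterization, each entry of $S$ or $\hat T$, and each of its tame derivatives, is an average of $n$ independent variables with bounded moments. Its fluctuation is $O(d^{-1/2})$ in $L^4$. Consider a function of boundedly many such entries with three bounded derivatives. Expand it and its gradient about the mean. The linear terms have zero expectation, so replacing the entries by their means costs $O(1/d)$, both in value and in tame derivative.

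This applies directly to $b_*(S)$. For $\gamma$ and $\pi$, Hoeffding's inequality and a union bound show that all $K$ entries $c_j(\hat u)$ are within $1/2$ of their means, except with exponentially small probability when $c$ is small. On this event, (14) leaves only boundedly many relevant entries. The complement is negligible by the uniform derivative bounds in the proof of Lemma A.4.

Let $\tilde T=\mathbb E\hat T(\sqrt{v_y}\,\xi_y)$, $\tilde\gamma=\gamma(\tilde T)$ and $\tilde\pi=\pi(\tilde T)$. By (16) and $\tau^2=v+O(1/d)$, the means of $S$ and $\hat T$ are entrywise $\simeq t$ and $\simeq\tilde T$. Moreover,
$$\eta\,\mathbb E\sin(x_0/\ell)=\eta\sin(\eta\delta z)\,e^{-\tau_0^2/(2\ell^2)}\simeq\theta z.$$
We conclude that
$$\bar B\simeq B:=b_*(t)+\theta(z\tilde\gamma+\tilde\pi).$$

By the choice of $\varphi_1,\varphi_2$, the functions $\tilde\gamma,\tilde\pi$ are within $O(\iota)$ of $\gamma(T),\pi(T)$. The same holds for their derivatives along directions with $\|\dot v_y\|_\infty\le2$. The constant is independent of the truncation, because we apply (14) at the true vector $u$, which satisfies $|u|\le1/r_0$.

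Define
$$U=\theta\bar v^{1-\lambda}z^2+\mathcal E(t,s,B)+\lambda\bar v^{-\lambda}(1-\nu)(1+B^2)\,\omega .$$
Let $\bar v_\circ$ be the value of $\bar v$ at the stationary point. Lemma A.1 gives $\beta=d\bar v_\circ/\lambda+O(1)$, so (18) becomes
$$\mathcal L\simeq e^{-\lambda\bar v/\bar v_\circ}\Big[\frac{\bar v^\lambda}{\bar v_\circ}U+\theta z^2\Big(1-\frac{\bar v}{\bar v_\circ}\Big)\Big].$$
The factor $e^{-\lambda\bar v/\bar v_\circ}\bar v^\lambda$ has zero derivative at $\bar v=\bar v_\circ$. Therefore (3) implies
$$\bar v^{\lambda-1}\dot U-\theta z^2\,\dot{\bar v}/\bar v\ \ge\ -O(\mathsf e)\qquad\text{for every feasible tame direction.}\tag{19}$$

**Step 3: the point is near the flat manifold.** In the directions below, unspecified components are zero.

First take $\dot v_w=s\mathbf 1-v_w$. Then $\dot s=0$ and $\dot\omega=-2\omega$, so (19) gives $\omega=O(\mathsf e)$.

Next take $\dot v_w=v_\pm\mathbf 1-v_w$, with the sign that moves $s$ toward $s_*$. Then $|\dot s|\gtrsim1$. Since $B-b_*=O(\theta)$, (11) and (19) give $|s-s_*|=O(\theta)$.

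By (10) and Taylor's theorem,
$$U=E_0+\theta Y+(s-s_*)^2U_1+\theta(s-s_*)U_2+\theta^2U_3+\omega U_4,$$
where $Y=\bar v_*^{1-\lambda}z^2+\Lambda(z\tilde\gamma+\tilde\pi)$, and the $U_i$ and their tame derivatives are $O(1)$.

Consider a feasible tame direction with $\dot s=\dot s_*$ and $\dot\omega=O(\omega)$. Along it, $\dot{\bar v}=\dot{\bar v}_*$, and the last four terms have derivative $O(\theta^2+\omega)=O(\mathsf e)$. So (19) reduces to
$$\bar v^{\lambda-1}\dot Y-z^2\,\dot{\bar v}_*/\bar v\ \ge\ -O(\mathsf e/\theta).\tag{20}$$
Taking $\dot z=\pm1$ and using (13) gives
$$z=\zeta+O(\iota)+O(\mathsf e/\theta).\tag{21}$$

**Step 4: the point is at the end of the chain.** Suppose that $c_K(u)\le1$, and take $u'$ from Lemma A.3(b). Since $\frac12+r_0u'\in[\frac38,\frac58]^n$, the direction $\dot u=u'-u$ is feasible. Complete it with $\dot z=0$, and choose $\dot v_w$ to be a bounded nonnegative multiple of $v_\pm\mathbf 1-v_w$ such that $\dot s=\dot s_*$. Then (20) applies.

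By (13) and (21), $\dot Y=\dot\Omega+O(\iota)+O(\mathsf e/\theta)$. Hence
$$\bar v^{\lambda-1}\dot\Omega-\zeta^2\,\dot{\bar v}_*/\bar v\ \ge\ -O(\iota)-O(\mathsf e/\theta).$$
On the other hand, $\zeta^2=2-h$ and $\bar v=1+O(b_0^2)$. By (12) and the definition of $\Omega$, the left side equals
$$2\nu r_0^2\Big[\langle\nabla f+2u,\dot u\rangle-(2-h)\langle u,\dot u\rangle+O(b_0^2)\Big]=2\nu r_0^2\Big[\langle\nabla f+hu,\,u'-u\rangle+O(b_0^2)\Big].$$
For small $b_0$, this is at most $-\nu r_0^2c_0$. Choosing $\iota$, and then $\mathsf e/\theta$, small enough gives a contradiction. ∎

### A.7 Proof of Theorem 4.6

Let $n_q=\lfloor e^{cd}\rfloor$ and $K=2n_q+2$. Partition $\{1,\dots,n\}$ into sets $I_0,I_1,I_2$, each of size at least $n/4$. Draw the vectors $a_j$ independently. With $I=I_{j\bmod3}$, the entries of $a_j$ are independent uniform signs times $\sqrt{n/|I|}$ on $I$, and are zero elsewhere. Any three consecutive vectors are then orthonormal.

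By Hoeffding's inequality, there is $c'>0$, independent of $c$, such that:

- the chain is good with probability at least $1-2K^2e^{-c'd}$;
- $\Pr(c_j(u)\ge1)\le e^{-c'd}$ for every $u$ independent of $a_j$ with $|u|\le K_1$.

Fix the algorithm's internal randomness. We may assume that it always makes exactly $n_q$ queries and outputs a point of $\Phi$. Let $V^{(k)}$ be the potential (15) with the terms $j>k$ deleted from $f$ and $h$. It depends only on $a_1,\dots,a_{k+2}$.

Simulate the algorithm, answering its $i$th query with $V^{(2i-2)}$. The $i$th query point then depends only on $a_1,\dots,a_{2i-2}$. Except with probability $Ke^{-c'd}$, it satisfies $c_j(\hat u(y))<1$ for all $j>2i-2$. In that case, Lemma A.3(a) shows that $V=V^{(2i-2)}$ on a neighborhood of the query, so all derivatives agree.

The simulated output is independent of $a_K$. It therefore has $c_K(u)<1$ except with probability $e^{-c'd}$.

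Consequently, with probability $1-O(K^2e^{-c'd})$, the chain is good, the true run equals the simulated run, and the output has $c_K(u)<1$. By Lemma A.5, such an output is not $c\varepsilon_\star$-stationary.

Average over the internal randomness and condition on the chain being good. For small $c$, the success probability is at most $e^{-cd}$. Some good chain attains this bound, and its potential satisfies Assumption 4.2 by Lemma A.4. ∎
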